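# Bases, vector closure and ϵ-Henig proper efficiency in real ordered linear spaces: a trichotomy for webbed and Souslin cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Vector optimization in linear spaces replaces the topological closure by the vector closure, usually under an interiority assumption. We determine when this replacement is valid for a generating ordering cone $C$ that is webbed or Souslin. Firstly, we prove that if the vector closure of $K+C$ is an intersection of half-spaces for every convex set $K$, then one locally convex topology gives the vector closure of $K+C$ for every set $K$. For cones with a vectorial base, this happens exactly when a question of Zhou, Yang and Peng has a positive answer. Secondly, we show that there are only two other possibilities. Either the vector closure of these sets comes from a vector topology that is not locally convex, or it is not idempotent. In the last case, if $C$ is vectorially closed, no countable number of iterations suffices. Under the diamond principle, the first theorem fails for some cone outside our class. Finally, we apply the classification to scalarization, super efficiency and Lagrange multipliers.

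**Keywords** Vector closure · Base of a cone · ϵ-Henig proper efficiency · Super efficiency · Scalarization · Lagrange multipliers

**Mathematics Subject Classification** 90C29 · 90C48 · 46A40 · 03E75

## 1 Introduction

Proper efficiency was introduced to exclude efficient solutions with unbounded trade-offs [1–4]. Its usual definitions for general cones involve a topology. Adán and Novo [5,6] developed the theory in linear spaces by means of the vector closure $\operatorname{vcl}$, which only uses limits along lines. Their approach was extended to set-valued problems in [7].

Zhou, Yang and Peng [8] studied ϵ-Henig proper efficiency in this setting. They required a base $B$ of the ordering cone to satisfy $0\notin B+V$ for a balanced, absorbent and convex set $V$. They asked whether this is equivalent to $0\notin\operatorname{vcl}(B)$, and whether super efficiency can be treated in linear spaces. We shall see that the first question decides, for a given cone, whether the vector closure is compatible with the separation theorem.

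For convex sets with nonempty relative algebraic interior, the vector closure equals the closure in the finest locally convex topology. Current results in vector optimization rest on this fact [9–11]. Without interiority, the closure may need transfinitely many iterations, as Nikodym and Klee showed (see [12], and [13] for cones). McCarthy, Mikkola and Thomas [14] obtained separation for an algebraically closed cone under a countable domination condition. In the theory of ordered spaces, relative uniform convergence is known to behave well under the σ-property [15] and for closed cones in complete metrizable spaces [16, Sect. 2.5]. To our knowledge, the ordering cones for which the vector closure is compatible with separation have not been characterized.

We give such a characterization for generating cones that are webbed or Souslin. Among generating cones, this class includes the solid cones, the cones of countable dimension, the closed cones in complete metrizable spaces or LF-spaces, and the Borel cones in separable Fréchet spaces. Within the class, the algebraic theory works for convex problems exactly when the order itself defines a locally convex topology that reproduces the vector closure for all problems. For webbed cones, countably many seminorms suffice.

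Section 2 contains notation and elementary lemmas. Section 3 contains the main results, Theorems 3.1–3.3. Section 4 treats scalarization and super efficiency, and Sect. 5 treats Lagrange multipliers.

## 2 Preliminaries

Throughout, $Y$ is a real linear space and $C\subseteq Y$ is a convex cone that is *generating*, that is, $Y=C-C$. We write $y\le z$ iff $z-y\in C$. Every finite subset of $Y$ then has an upper bound in $C$. The cone is *solid* iff its algebraic interior is nonempty; this is not assumed. A set $S\subseteq Y$ is *upper* iff $S+C=S$.

We denote the algebraic dual by $Y^*$ and the dual cone by $C^+$. We put $\operatorname{cone}(K):=\{\lambda k\mid\lambda\ge0,\ k\in K\}$ and $\mathbb N:=\{1,2,\dots\}$.

The balanced, absorbent and convex sets form a neighbourhood base at $0$ for the finest locally convex topology. We write $\operatorname{cl}$ for its closure. All linear maps are continuous for these topologies. A nonempty convex set $S$ satisfies $0\notin\operatorname{cl}(S)$ iff some $\varphi\in Y^*$ satisfies $\varphi\ge1$ on $S$. If $S$ is upper, then necessarily $\varphi\in C^+$.

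**Definition 2.1** [5] The *vector closure* $\operatorname{vcl}(K)$ consists of the points $y$ such that $y+t_nk\in K$ for some $k\in Y$ and some positive numbers $t_n\to0$. The set $K$ is *vectorially closed* iff $\operatorname{vcl}(K)=K$.

Put $\operatorname{vcl}^0(K):=K$ and $\operatorname{vcl}^{\alpha+1}(K):=\operatorname{vcl}(\operatorname{vcl}^\alpha(K))$, and take unions at limit ordinals. All these sets lie in $\operatorname{cl}(K)$.

**Definition 2.2** Let $B$ be a nonempty convex set with $\operatorname{cone}(B)=C$. It is a *base* of $C$ iff $0\notin\operatorname{cl}(B)$. It is a *vectorial base* iff $0\notin\operatorname{vcl}(B)$.

*Remark 2.1* The first notion is that of [8, Definition 3.4]. Thus the question in [8] is whether every vectorial base is a base. Both notions depend only on the linear span of $C$, so assuming that $C$ is generating does not restrict this question.

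Let $\mathcal U=\mathcal U(C)$ be the family of sets $U\subseteq C$ with the following two properties:

- $0\le c\le u\in U$ implies $c\in U$;
- every $c\in C$ has a positive multiple in $U$.

This family is stable under finite intersections and positive dilations. For $U\in\mathcal U$, put
$$[U]:=(U-C)\cap(C-U).$$
This set contains $U$, is balanced and absorbent, and is convex whenever $U$ is.

**Lemma 2.1** *Let $S$ and $S'$ be upper sets.*

(i) *$y\in\operatorname{vcl}(S)$ iff there is $u\in C$ with $y+tu\in S$ for all $t>0$.*

(ii) *$y\in\operatorname{vcl}(S)$ iff $y+U$ meets $S$ for every $U\in\mathcal U$, iff $y+[U]$ meets $S$ for every $U\in\mathcal U$.*

(iii) *$\operatorname{vcl}(S)$ is upper, and it is convex if $S$ is. Moreover, $\operatorname{vcl}(S\cup S')=\operatorname{vcl}(S)\cup\operatorname{vcl}(S')$.*

*Proof* For (i), replace the direction $k$ in Definition 2.1 by an upper bound $u\in C$.

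If $y\in\operatorname{vcl}(S)$, then (i) shows that every $y+U$ meets $S$. If $y\notin\operatorname{vcl}(S)$, then $U:=\{c\in C\mid y+c\notin S\}$ belongs to $\mathcal U$, and $y+U-C$ misses $S$. This proves (ii).

Statement (iii) follows directly from (i) and Definition 2.1. □

In particular, the sets $C\setminus U$ with $U\in\mathcal U$ are exactly the upper sets $S\subseteq C$ with $0\notin\operatorname{vcl}(S)$. The next lemma lets us pass from nonconvex sets to convex ones.

**Lemma 2.2** *If $R_n\subseteq C$, $n\in\mathbb N$, are convex upper sets, then*
$$\operatorname{conv}\Big(\bigcup_n2^nR_n\Big)\subseteq\bigcup_nR_n .$$

*Proof* A point on the left is a finite sum $\sum\theta_n2^nr_n$ with $r_n\in R_n$, $\theta_n\ge0$ and $\sum\theta_n=1$. Some $\theta_n$ is at least $2^{-n}$, and then the point dominates $r_n$. □

**Lemma 2.3** *Let $B$ be a vectorial base. Then $0\notin\operatorname{vcl}(B+C)$ and $\operatorname{vcl}(C)\ne Y$. If $S\subseteq C$ is convex and $0\notin\operatorname{vcl}(S+C)$, then $\operatorname{conv}(S\cup B)$ is a vectorial base.*

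*Proof* Convexity gives $B+C\subseteq[1,\infty)B$. If $tu\in B+C$ for all $t>0$, then $B$ contains arbitrarily small positive multiples of $u$, which is impossible. Hence $0\notin\operatorname{vcl}(B+C)$, and so $-b\notin\operatorname{vcl}(C)$ for $b\in B$. The last assertion follows from Lemma 2.1(iii) and
$$\operatorname{conv}(S\cup B)\subseteq\tfrac12(S+C)\cup\tfrac12(B+C).\tag{1}$$
□

## 3 Characterization of exact cones

**Definition 3.1** The cone $C$ is *exact* iff $\operatorname{vcl}(S)=\operatorname{cl}(S)$ for every convex upper set $S$. It is *fully exact* iff this equality holds for every upper set $S$.

Thus exactness says that $\operatorname{vcl}(K+C)$ is an intersection of closed half-spaces whenever $K$ is convex.

**Proposition 3.1**

(i) *$C$ is fully exact iff every member of $\mathcal U$ contains a convex member of $\mathcal U$.*

(ii) *$C$ is exact iff $0\notin\operatorname{cl}(S)$ for every convex upper set $S\subseteq C$ with $0\notin\operatorname{vcl}(S)$.*

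(iii) *If $C$ has a vectorial base, then $C$ is exact iff every vectorial base of $C$ is a base.*

*Proof* Let $S$ be upper and $y\notin\operatorname{vcl}(S)$. Put $S':=(S-y)\cap C$ and $U:=C\setminus S'\in\mathcal U$. We claim that the following are equivalent:

(a) $y\notin\operatorname{cl}(S)$;

(b) $0\notin\operatorname{cl}(S')$;

(c) $U$ contains a convex member of $\mathcal U$.

Clearly (a) implies (b). If a convex absorbent set $V$ misses $S'$, then $C\cap(V-C)$ is a convex member of $\mathcal U$ contained in $U$. So (b) implies (c). If $W\subseteq U$ is a convex member of $\mathcal U$, then $y+[W]$ misses $S$. So (c) implies (a).

Every $U\in\mathcal U$ arises in this way, and $S'$ is convex when $S$ is. This proves (i) and (ii). Statement (iii) follows from (ii) and Lemma 2.3. □

**Definition 3.2** The cone $C$ is *σ-directed* iff for every sequence $(c_n)$ in $C$ there are $t_n>0$ such that $\{t_nc_n\}$ is bounded above. It is *adaptively σ-directed* iff one can always take $t_n=t(c_1,\dots,c_n)$ for one fixed function $t$. It is *tame* iff it is either adaptively σ-directed or not σ-directed.

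The first condition is the σ-property of Riesz space theory [15]. Tameness holds automatically in the following two classes.

**Definition 3.3** The cone $C$ is *webbed* iff there are sets $W_s\subseteq C$, indexed by finite sequences of positive integers, such that:

(i) $W_\emptyset=C$ and $W_s=\bigcup_nW_{(s,n)}$;

(ii) for every $\sigma\in\mathbb N^{\mathbb N}$ there are $\lambda_k>0$ such that $\{\lambda_kc_k\}$ is bounded above whenever $c_k\in W_{\sigma|k}$ for all $k\in\mathbb N$.

The cone is *Souslin* iff it is a continuous image of $\mathbb N^{\mathbb N}$ for some Hausdorff vector topology on $Y$.

*Remark 3.1* A sequentially closed cone in a space with a web in the sense of De Wilde [17] is webbed. Indeed, intersect the web with $C$ and use $\sum\lambda_kc_k$ as the upper bound. This covers complete metrizable spaces, LF-spaces and strong duals of Fréchet spaces.

The cone is also webbed if each of its elements lies below a term of a fixed sequence $(e_n)$. In that case take $W_s:=C\cap(e_{s_1}-C)$ for $s\neq\emptyset$. This covers solid cones. It also covers countable dimension, with $e_n:=n(b_1+\dots+b_n)$ for a spanning sequence $(b_n)$ in $C$.

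Every Borel cone in a separable complete metrizable space is Souslin.

**Proposition 3.2** *Webbed cones and Souslin cones are tame. If $C$ is webbed and σ-directed, then there are countably many members of $\mathcal U$ such that every member of $\mathcal U$ contains one of them.*

*Proof* Assume that $C$ is σ-directed. Call $Q\subseteq C$ *cofinal* iff every $c\in C$ has a positive multiple below some element of $Q$. We use two facts.

(A) *If $\bigcup_nQ_n$ is cofinal, then some $Q_n$ is cofinal.* Otherwise, let $c_n$ witness that $Q_n$ is not cofinal, and choose $u$ and $t_n>0$ with $t_nc_n\le u$. Some positive multiple of $u$ lies below an element of some $Q_n$, contrary to the choice of $c_n$.

(B) *If $Q$ is cofinal and $c\in C$, then $Q\cap(c/n+C)$ is cofinal for some $n$.* Applying cofinality to $c+c'$, for arbitrary $c'\in C$, shows that the union of these sets is cofinal. Now use (A).

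Let $C$ be webbed. By (A), there is $\sigma$ such that every $W_{\sigma|k}$ is cofinal. The sets
$$U_k:=C\cap(\lambda_kW_{\sigma|k}-C)$$
belong to $\mathcal U$, and every sequence $x_k\in U_k$ is bounded above. Choosing $t_k$ with $t_kc_k\in U_k$ proves that $C$ is adaptively σ-directed.

Moreover, each $U\in\mathcal U$ contains some $k^{-1}U_k$. Otherwise there are $x_k\in U_k$ with $x_k/k\notin U$. An upper bound $u$ of $(x_k)$ would satisfy $u/k\notin U$ for all $k$, which is impossible.

Now let $\pi:\mathbb N^{\mathbb N}\to C$ be a continuous surjection. Let $W_s$ be the image of the set of sequences extending $s$. After seeing $c_1,\dots,c_k$, we shall have numbers $t_i>0$ and finite sequences $s_{i,k}$ such that
$$Q_k:=\bigcap_{i\le k}\big(t_ic_i+W_{s_{i,k}}\big)$$
is cofinal. Start with $Q_0:=C$.

Given $c_{k+1}$, use (B) to choose $t_{k+1}$ such that $Q_k\cap(t_{k+1}c_{k+1}+W_\emptyset)$ is cofinal. Then use (A) to lengthen each of the $k+1$ finite sequences by one term, keeping the intersection cofinal. Always choosing the least admissible integer makes $t_{k+1}$ a function of $c_1,\dots,c_{k+1}$.

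For each $i$, the sequences $s_{i,k}$ build up some $\sigma_i\in\mathbb N^{\mathbb N}$. Pick $q_k\in Q_k$. By continuity, $q_k\to t_ic_i+\pi(\sigma_i)$ for every $i$. Since the topology is Hausdorff, these limits coincide. Their common value is an upper bound of $\{t_ic_i\}$. □

**Lemma 3.1**

(i) *If $C$ is σ-directed, then $\operatorname{vcl}(S)$ is vectorially closed for every upper set $S$.*

(ii) *If $C$ is adaptively σ-directed, there is a map $\Phi$ from finite sequences in $C$ to $\mathcal U$ such that every sequence satisfying $x_n\in\Phi(x_1,\dots,x_{n-1})$ for all $n$ is bounded above.*

(iii) *If $C$ and another generating cone $D$ are adaptively σ-directed, then every $U\in\mathcal U(C\times D)$ contains a product $W_1\times W_2$ with $W_1\in\mathcal U(C)$ and $W_2\in\mathcal U(D)$.*

*Proof* (i) Let $y\in\operatorname{vcl}^2(S)$. There are $u,u_n\in C$ with $y+u/n+tu_n\in S$ for all $n$ and all $t>0$. Choose $v$ and $t_n>0$ with $t_nu_n\le v$. Then $y+(u+v)/n\in S$ for all $n$.

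(ii) For a finite sequence $h$ in $C$, put
$$W(h):=\{x\in C\mid x\le t(h,c)\,c\text{ for some }c\in C\}\in\mathcal U.$$
For $x\in W(h)$, fix such an element $c=c(h,x)$. For other $x$, put $c(h,x):=0$. Given $x_1,\dots,x_n$, define $h_0:=\emptyset$ and $h_i:=(h_{i-1},c(h_{i-1},x_i))$. Then $\Phi(x_1,\dots,x_n):=W(h_n)$ has the required property.

(iii) Otherwise we can recursively choose $x_n\in\Phi_C(x_1,\dots,x_{n-1})$ and $z_n\in\Phi_D(z_1,\dots,z_{n-1})$ with $(x_n,z_n)/n\notin U$. These pairs have an upper bound $(u,d)$. But $(u,d)/n\in U$ for large $n$, a contradiction. □

The next proposition does not require tameness.

**Proposition 3.3** *Suppose that $C$ is not σ-directed and $\operatorname{vcl}(C)\ne Y$.*

(i) *There is a convex upper set $S\subseteq C$ with $0\in\operatorname{vcl}^2(S)\setminus\operatorname{vcl}(S)$. In particular, $C$ is not exact.*

(ii) *If $C$ is vectorially closed, then for every $\alpha<\omega_1$ there is a convex upper set $S\subseteq C$ with $0\in\operatorname{vcl}^{\omega_1}(S)\setminus\operatorname{vcl}^\alpha(S)$.*

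*Proof* Let $(v_n)$ witness that $C$ is not σ-directed. Passing to partial sums, we may assume that it is increasing. The sets
$$G_n:=\{y\mid y\ge tv_n\text{ for some }t>0\}$$
are convex upper subsets of $C$ and are invariant under positive dilations. They decrease and have empty intersection. Also, $0\in\operatorname{vcl}(G_n)$.

(i) Since $\operatorname{vcl}(C)$ is a proper upper set, there is $v\in C$ with $-v\notin\operatorname{vcl}(C)$. Put
$$S:=\bigcup_n(v/n+G_n).$$
A strict convex combination of points from the $n$th and $m$th sets, where $m\ge n$, lies in the $m$th set. Hence $S$ is convex. Since $v/n\in\operatorname{vcl}(S)$ for all $n$, we have $0\in\operatorname{vcl}^2(S)$.

Suppose that $tu\in S$ for all $t>0$, and choose $N$ with $u\notin G_N$. Then $tu\ge v/N$ for all $t>0$. This gives $-v\in\operatorname{vcl}(C)$, a contradiction.

(ii) By induction on $\alpha$, we construct for every $n$ a convex upper set $S_{\alpha,n}$ such that
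$$\operatorname{vcl}^\alpha(S_{\alpha,n})\subseteq G_n,\qquad 0\in\operatorname{vcl}^{\omega_1}(S_{\alpha,n}).\tag{2}$$
This suffices, because $0\notin G_n$ for large $n$.

Take $S_{0,n}:=G_n$. For $\alpha>0$, choose ordinals $\alpha_m<\alpha$ such that each $\beta<\alpha$ satisfies $\beta\le\alpha_m$ for all but finitely many $m$. Put
$$R_m:=2^{-m}\big(v_n/m+S_{\alpha_m,m}\big),\qquad S:=S_{\alpha,n}:=\operatorname{conv}\Big(\bigcup_m2^mR_m\Big).$$
Each point $v_n/m$ belongs to a countable iterate of the vector closure of $S$. Hence all these points belong to one such iterate, and $0$ belongs to the next.

We claim that
$$\operatorname{vcl}^\beta(S)\subseteq\bigcup_m\operatorname{vcl}^\beta(R_m)\qquad(\beta\le\alpha).\tag{3}$$
For $\beta=0$ this is Lemma 2.2, and limit steps are immediate. Suppose that (3) holds for some $\beta<\alpha$. Let $u\in C$ and $y+tu\in\operatorname{vcl}^\beta(S)$ for all $t>0$.

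For all but finitely many $m$, the induction hypothesis (2) gives $\operatorname{vcl}^\beta(R_m)\subseteq G_m$. Thus $y+u$ lies in only finitely many of the upper sets $\operatorname{vcl}^\beta(R_m)$. These finitely many sets cover the points $y+tu$ with $0<t\le1$. One of them contains such points for arbitrarily small $t$. This proves (3) for $\beta+1$.

Finally, since $C$ is vectorially closed,
$$\operatorname{vcl}^\alpha(R_m)\subseteq2^{-m}v_n/m+C\subseteq G_n.$$
Together with (3), this proves (2). □

We can now prove the main results.

**Theorem 3.1** *Every tame exact cone is fully exact. In particular, this holds for webbed cones and for Souslin cones.*

*Proof* If $\operatorname{vcl}(C)=Y$, then every nonempty upper set has vector closure $Y$, and there is nothing to prove. Otherwise $C$ is σ-directed by Proposition 3.3(i). By tameness, there is a map $\Phi$ as in Lemma 3.1(ii).

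Suppose that some $U\in\mathcal U$ contains no convex member of $\mathcal U$. Then
$$\operatorname{conv}(W)\not\subseteq U\qquad\text{for every }W\in\mathcal U,\tag{4}$$
since otherwise $C\cap(\operatorname{conv}(W)-C)$ would be such a member.

We recursively choose nonempty finite sets $E_n\subseteq C$. Given $E_1,\dots,E_{n-1}$, the finite intersection
$$W_n:=\bigcap\{\Phi(x_1,\dots,x_{n-1})\mid x_i\in E_i,\ i<n\}$$
belongs to $\mathcal U$; here $W_1=\Phi(\emptyset)$. Applying (4) to $4^{-n}W_n$, we find a finite set $E_n\subseteq W_n$ and a point
$$a_n\in4^{-n}\operatorname{conv}(E_n)\setminus U .$$

By Lemma 2.2, the convex upper set
$$S:=\operatorname{conv}\Big(\bigcup_n2^n(a_n+C)\Big)$$
is contained in $C\setminus U$. Hence $0\notin\operatorname{vcl}(S)$. Exactness gives $\varphi\in C^+$ with $\varphi\ge1$ on $S$.

It follows that $\varphi(4^na_n)\ge2^n$, so some $x_n\in E_n$ satisfies $\varphi(x_n)\ge2^n$. By construction, $x_n\in\Phi(x_1,\dots,x_{n-1})$ for every $n$. Thus $(x_n)$ has an upper bound $u$, and $\varphi(u)\ge2^n$ for all $n$. This is impossible. Proposition 3.1(i) completes the proof. □

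**Theorem 3.2** *Let $C$ be tame, with $\operatorname{vcl}(C)\ne Y$. Exactly one of the following holds.*

(I) *$C$ is fully exact.*

(II) *$C$ is σ-directed, and some vectorially closed convex upper set $S$ satisfies $0\in\operatorname{cl}(S)\setminus S$.*

(III) *$C$ is not σ-directed, and the conclusions of Proposition 3.3 hold.*

*In cases* (I) *and* (II), *the sets $[U]$, $U\in\mathcal U$, form a neighbourhood base at $0$ for a vector topology $\tau$, not necessarily Hausdorff, whose closure equals $\operatorname{vcl}$ on upper sets. This topology is locally convex exactly in case* (I). *It has a countable base at $0$ if $C$ is webbed.*

*If $C$ has a vectorial base, then every vectorial base of $C$ is a base iff* (I) *holds.*

*Proof* If $C$ is not σ-directed, Proposition 3.3 shows that only (III) holds. Assume that $C$ is σ-directed, hence adaptively so.

Given $U\in\mathcal U$, apply Lemma 3.1(iii) to $\{(c,c')\in C\times C\mid c+c'\in U\}$. We obtain $W\in\mathcal U$ with $W+W\subseteq U$, and therefore $[W]+[W]\subseteq[U]$. Thus the sets $[U]$ define a vector topology. Lemma 2.1(ii) identifies its closure on upper sets, and Proposition 3.2 gives the countable base in the webbed case.

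If $C$ is exact, then (I) holds by Theorem 3.1, and (II) fails. The topology $\tau$ is then locally convex by Proposition 3.1(i).

If $C$ is not exact, choose a convex upper set $S_0$ with $0\in\operatorname{cl}(S_0)\setminus\operatorname{vcl}(S_0)$. By Lemma 3.1(i), the set $S:=\operatorname{vcl}(S_0)$ satisfies (II). It is $\tau$-closed but not closed in the finest locally convex topology. Hence $\tau$ is not locally convex.

The last assertion follows from Proposition 3.1(iii). □

*Remark 3.2* Let $C$ be vectorially closed and have a base $B_0$. Outside case (I), iterating the vector closure a fixed countable number of times does not repair the definition of a base.

In case (II), take a vectorial base $B$ that is not a base. Then $\operatorname{vcl}(B+C)$ is a vectorially closed set with the same properties. In case (III), take $S$ from Proposition 3.3(ii). By (1) and Lemma 2.1(iii), the set $B:=\operatorname{conv}(S\cup B_0)$ satisfies $0\notin\operatorname{vcl}^\alpha(B)$, but it is not a base.

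*Remark 3.3* Theorem 3.1 is an order-theoretic counterpart of Kalton's theorem [18] that a complete metrizable space with the Hahn–Banach extension property is locally convex. Here no topology is given in advance.

Lemma 3.1(i) is the classical diagonal argument [15]. Proposition 3.2 adapts De Wilde's localization argument [17] and fusion arguments of the kind used for analytic ideals [19], with non-cofinal sets in place of meagre sets. The map $\Phi$ is analogous to a winning strategy in Gruenhage's game [20]. Proposition 3.3(ii) shows that the Nikodym–Klee phenomenon [12] occurs among the upper sets of every vectorially closed generating cone without the σ-property.

**Corollary 3.1** *Suppose that $\operatorname{vcl}(C)\ne Y$.*

(i) *If $C$ is solid, then* (I) *holds.*

(ii) *If $Y$ has countable dimension and $C$ is not solid, then* (III) *holds.*

(iii) *Let $C$ be the positive cone of a complete metrizable locally solid vector lattice. Then $\tau$ is the given topology. Hence* (I) *holds if the lattice is locally convex, and* (II) *holds otherwise.*

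*Proof* (i) If $e$ is an algebraic interior point of $C$, every $U\in\mathcal U$ contains the convex member $C\cap(te-C)$ for some $t>0$.

(ii) If $C$ were σ-directed, an upper bound of positive multiples of the vectors $e_n$ in Remark 3.1 would be an algebraic interior point of $C$.

(iii) Choose a base of solid neighbourhoods $V_k$ of $0$ with $V_{k+1}+V_{k+1}\subseteq V_k$; here "solid" has its lattice meaning. Any sequence $x_k\in V_k\cap C$ is bounded above by its sum. As in Proposition 3.2, the cone is adaptively σ-directed, and each $U\in\mathcal U$ contains some $k^{-1}V_k\cap C$. Thus $[U]\supseteq k^{-1}V_k$. Conversely, $V_{k+1}\cap C\in\mathcal U$ and $[V_{k+1}\cap C]\subseteq V_k$. □

Part (i) answers the question of [8] positively under the standing assumptions of that paper. This case also follows from Lemma 2.3 and the known results on solid convex sets [9,10]. Without solidity, both kinds of failure occur.

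*Example 3.1* Let $Y=L^p[0,1]$, $0<p<1$, with its usual cone, which is in case (II). The set $B:=\{c\ge0\mid\int c^p\ge1\}$ is a vectorially closed vectorial base. Positive linear functionals on $Y$ are continuous and therefore zero. So $C$ has no base at all.

*Example 3.2* Let $Y$ be the space of finitely supported sequences with its usual cone, which is in case (III). The function
$$q(c):=\sum_ic_i+c_1\,|\operatorname{supp}c|$$
is positively homogeneous and superadditive on $C$. Hence $B:=\{c\in C\mid q(c)\ge1\}$ is a vectorial base. Since $(1/n,0,0,\dots)\in\operatorname{vcl}(B)$ for all $n$, it is not a base.

We now show that Theorem 3.1 cannot be proved for all cones in ZFC, if ZFC is consistent. A normal Souslin tree $T$, with levels $T_\delta$, is *free* iff the following holds. For any distinct nodes $t_1,\dots,t_k$ on one level, the *derived tree* of tuples $(s_1,\dots,s_k)$ on a common level with $s_i\ge t_i$ is again Souslin. Jensen's principle $\diamondsuit$ implies that such trees exist; see [21].

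We use three standard facts [22]:

- Fodor's pressing-down lemma;
- forcing with a normal Souslin tree adds a cofinal branch, preserves $\omega_1$ and adds no reals;
- an uncountable partially ordered set with no uncountable chain has an infinite antichain, by the Dushnik–Miller theorem.

**Theorem 3.3** *If there is a free Souslin tree, then there is an Archimedean vector lattice whose positive cone has a base and is exact, but is not fully exact.*

*Proof* For $y:T\times\mathbb N\to\mathbb R$, put $w(y):=\sum_{s,n}2^{-n}|y(s,n)|$. Let $Y$ consist of the functions with $w(y)<\infty$ whose restriction to $\{s\mid s\le t\}\times\mathbb N$ vanishes at infinity for every $t\in T$. Order $Y$ pointwise. The set $\{c\in C\mid w(c)=1\}$ is a base.

For a nonempty finite set or tuple $F$ of nodes, define
$$p_F(y):=\sup\{|y(s,n)|\mid n\in\mathbb N,\ s\le t\text{ for some }t\in F\}.$$
Let $Y_\delta$ consist of the functions in $Y$ supported on levels at most $\delta$. Then $Y=\bigcup_{\delta<\omega_1}Y_\delta$. Each $Y_\delta$ is a Fréchet lattice for $w$ and the seminorms $p_F$, $F\subseteq T_\delta$.

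*Step 1: $C$ is exact.* Let $S\subseteq C$ be a nonempty convex upper set with $0\notin\operatorname{vcl}(S)$. By Corollary 3.1(iii), for each $\delta$ there are a finite set $F\subseteq T_\delta$ and $m\in\mathbb N$ with
$$p_F+w\ge1/m\quad\text{on }S\cap Y_\delta.\tag{5}$$
When $\delta$ is a limit ordinal, the nodes of $F$ have distinct predecessors on some lower level. By Fodor's lemma and countability of the levels, there are one integer $m$ and one derived tree $R$ with uncountably many tuples satisfying (5).

These tuples form a downward closed subset of $R$. The minimal tuples outside this subset form an antichain, so their levels are bounded below $\omega_1$. Consequently there is a tuple all of whose extensions satisfy (5).

Force with $R$ above this tuple. Let $H\subseteq T$ be the union of the finitely many cofinal branches obtained. In the extension, $S$ is still convex, since no reals were added. The map
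$$y\mapsto\big(y|_{H\times\mathbb N},\,w(y)\big)$$
is affine on $S$. By (5), it sends $S$ outside the open ball of radius $1/m$ in $c_0(H\times\mathbb N)\oplus_1\mathbb R$. Separation gives $g\in\ell^1(H\times\mathbb N)$ with $\|g\|_1\le1$ and $g+w\ge1/m$ on $S$.

The support of $g$ is countable and $\omega_1$ is preserved. Hence $g\le p_F$ for some tuple $F$ on the generic branch, and
$$p_F+w\ge1/m\quad\text{on all of }S.$$
This inequality concerns only objects of the ground model, so it holds there. Thus $0\notin\operatorname{cl}(S)$, and $C$ is exact by Proposition 3.1(ii).

*Step 2: $C$ is not fully exact.* Fix injections $j_\beta:T_\beta\to\mathbb N$. Let $a_{\beta,m}$ be the indicator of $\{(t,m+j_\beta(t))\mid t\in T_\beta\}$. Then $a_{\beta,m}\in C$ and $w(a_{\beta,m})\le2^{-m}$. Put $S:=\bigcup_{\beta,m}(a_{\beta,m}+C)$.

If $a_{\beta_i,m_i}\le u/i$ for all $i$, then any node $t$ above all levels $\beta_i$ satisfies $p_{\{t\}}(u)=\infty$. Hence $0\notin\operatorname{vcl}(S)$.

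Suppose that $C\setminus S$ contains a convex member of $\mathcal U$. Its gauge $p$ is finite, monotone and sublinear on $C$, and $p(a_{\beta,m})\ge1$. By Corollary 3.1(iii), for each $\beta$ there are $M>0$ and a finite set $F\subseteq T_\beta$ with $p\le M(p_F+w)$ on $C\cap Y_\beta$. Writing $e_{t,n}$ for the unit vectors, we obtain
$$\sum_{t\in F}p\big(e_{t,m+j_\beta(t)}\big)\ge1-M2^{-m}.$$
Thus some $t_\beta\in T_\beta$ satisfies $\limsup_np(e_{t_\beta,n})>0$.

Choose an infinite antichain $(s_i)$ among the nodes $t_\beta$. Then choose $n_i$ such that $\lambda_i:=i/p(e_{s_i,n_i})$ is finite and $\lambda_i2^{-n_i}\le2^{-i}$. The function $y:=\sum_i\lambda_ie_{s_i,n_i}$ belongs to $C$, and $p(y)\ge i$ for all $i$. This is a contradiction, so $C$ is not fully exact. □

## 4 Scalarization

Let $A$ be a nonempty subset of a linear space, and let $F:A\rightrightarrows Y$. Consider the problem
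$$\text{(VP1)}\qquad\operatorname{Min}F(x)\quad\text{subject to }x\in A.$$
The notions below depend only on $K:=F(A)$. For $\bar y\in K$ and $\epsilon\in C$, write
$$N:=\operatorname{cone}(K-\bar y+\epsilon),\qquad P:=N+C.$$
For a vectorial base $B$, put $B^{st}:=\{\varphi\in Y^*\mid\inf_B\varphi>0\}$.

**Definition 4.1** [8] We write $\bar y\in\epsilon\text{-HE}(K,B)$ iff there is a balanced, absorbent and convex set $V$ with $0\notin B+V$ and $N\cap(-\operatorname{cone}(B+V))=\{0\}$.

The two conditions on $V$ say exactly that $0\notin N+B+V$. Since $P+B\subseteq[1,\infty)(N+B)$ and $V$ is balanced, it follows that
$$\bar y\in\epsilon\text{-HE}(K,B)\iff0\notin\operatorname{cl}(P+B).\tag{6}$$
This suggests a version that can be tested one direction at a time.

**Definition 4.2** The point $\bar y$ is *vectorially ϵ-Henig efficient*, written $\bar y\in\epsilon\text{-VHE}(K,B)$, iff $0\notin\operatorname{vcl}(P+B)$.

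**Theorem 4.1** *Suppose that $C$ has a vectorial base. Consider the following statements, each required for all $K$, all $\epsilon\in C$ and all vectorial bases $B$.*

(a) *If $\bar y\in\epsilon\text{-VHE}(K,B)$ and $\operatorname{vcl}(P)$ is convex, then some $\varphi\in B^{st}$ satisfies $\varphi(\bar y)\le\varphi(y)+\varphi(\epsilon)$ for all $y\in K$.*

(b) *$\epsilon\text{-VHE}(K,B)=\epsilon\text{-HE}(K,B)$.*

*Then* (a) *holds iff $C$ is exact, and* (b) *holds iff $C$ is fully exact. In particular,* (a) *and* (b) *are equivalent for tame cones.*

*Proof* Let $C$ be exact. It is σ-directed by Lemma 2.3 and Proposition 3.3. Under the hypotheses of (a), the convex upper set $\operatorname{vcl}(P)+B$ lies in $\operatorname{vcl}(P+B)$. The latter set is vectorially closed and omits $0$. Exactness therefore gives $\varphi\ge1$ on $P+B$. Since $P$ is a cone containing $0$, we get $\varphi\ge1$ on $B$ and $\varphi\ge0$ on $P$. This proves (a).

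Conversely, take $K=\{0\}$ and $\epsilon=0$. By Lemma 2.3, either (a) or (b) then implies that every vectorial base is a base. So either statement implies exactness.

Full exactness implies (b) by (6). Now assume (b), and let $S\subseteq C$ be a nonempty upper set with $0\notin\operatorname{vcl}(S)$. Fix a base $B$, a point $b_0\in B$ and $\varphi\in C^+$ with $\varphi\ge1$ on $B$. Since $C$ is exact, hence σ-directed, $\operatorname{vcl}(S)$ is vectorially closed. Thus $e:=\eta b_0\notin\operatorname{vcl}(S)$ for some $\eta>0$.

Take $K:=\{0\}\cup(S-e)$ and $\bar y=\epsilon=0$. Suppose that $0\in\operatorname{vcl}(P+B)$. Then there is $u\in C$ such that, for every $\delta>0$,
$$\lambda(s-e)+b\le\delta u$$
for some $\lambda\ge0$, $s\in S$ and $b\in B$. Applying $\varphi$ shows that $\lambda\ge\lambda_0:=1/(2\varphi(e))$ when $\delta$ is small. Hence $s\le e+(\delta/\lambda_0)u$. This gives $e\in\operatorname{vcl}(S)$, a contradiction.

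By (b) and (6), we conclude that $0\notin\operatorname{cl}(P+B)$. Since $\eta^{-1}S\subseteq P+B$, also $0\notin\operatorname{cl}(S)$. The proof of Proposition 3.1 now gives full exactness. The last assertion follows from Theorem 3.1. □

*Remark 4.1* For solid cones, convexity of $\operatorname{vcl}(P)$ is the generalized subconvexlikeness assumption of [8]; see Lemma 2.1 there. Thus (a) contains [8, Theorem 4.1].

We turn to the second question of [8].

**Definition 4.3** The point $\bar y$ is *ϵ-super efficient* iff for every $U\in\mathcal U$ there is $W\in\mathcal U$ with $N\cap(W-C)\subseteq[U]$.

This definition uses only the order. In a Fréchet lattice with $\epsilon=0$, it gives the usual notion [4,23], by Corollary 3.1(iii).

**Theorem 4.2** *Let $C$ be fully exact and have a base. For any set $K$, a point $\bar y\in K$ is ϵ-super efficient iff $\bar y\in\epsilon\text{-HE}(K,B)$ for every base $B$.*

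*Proof* Let $\bar y$ be ϵ-super efficient, and let $B$ be a base. Choose a convex $U\in\mathcal U$ such that $2U$ misses $B+C$. Choose $W\in\mathcal U$ with $W\subseteq U$ and $N\cap(W-C)\subseteq[U]$.

If $W$ met $P+B$, we would have $z+b\le w$ with $z\in N$, $b\in B$ and $w\in W$. Then $-z\le u$ for some $u\in U$. Hence $b\le w+u\in2U$, which is impossible. Thus $0\notin\operatorname{vcl}(P+B)=\operatorname{cl}(P+B)$, and (6) applies.

Conversely, suppose that Definition 4.3 fails for $U$, and put $S:=C\setminus U$. For every $W\in\mathcal U$ with $W\subseteq U$, there are $z\in N$ and $w\in W$ with $z\le w$ and $-z\notin U-C$. Then $w-z\in S$, so $W$ meets $P+S$.

By Lemma 2.1, there are $u\in C$, $z_n\in N$ and $s_n\in S$ with $z_n+s_n\le4^{-n}u$. By Lemmas 2.2 and 2.3, all points $2^ns_n$ lie in one vectorial base $B$. It is a base because $C$ is exact. Since $2^{-n}u\in P+B$ for all $n$, we have $\bar y\notin\epsilon\text{-HE}(K,B)$. □

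*Remark 4.2* Zheng [23] proved that super efficiency and Henig efficiency coincide in locally convex spaces when the cone has a bounded base. No bounded base is needed here. Another approach to ϵ-super efficiency in linear spaces is given in [24].

## 5 Lagrange multipliers

Let $D$ be a generating convex cone in a linear space $Z$, and let $G:A\rightrightarrows Z$. Consider
$$\text{(VP2)}\qquad\operatorname{Min}F(x)\quad\text{subject to }x\in A,\ G(x)\cap(-D)\ne\emptyset.$$
As in [8], fix $\epsilon\in C$, $\bar x\in A$ with $0\in G(\bar x)$, and $\bar y\in F(\bar x)$. Put
$$Q:=\operatorname{cone}\Big(\bigcup_{x\in A}(F(x)-\bar y+\epsilon)\times G(x)\Big)+C\times D.$$
Given a base $B$ of $C$, a *multiplier* is a linear map $\Lambda:Z\to Y$ such that $\Lambda(D)\subseteq C$ and
$$\bar y\in\epsilon\text{-HE}\Big(\bigcup_{x\in A}\big(F(x)+\Lambda(G(x))\big),\,B\Big).$$
Applying the map $(y,z)\mapsto y+\Lambda z$ and (6), we see that a multiplier can exist only if
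$$(0,0)\notin\operatorname{vcl}(Q+B\times\{0\}).\tag{7}$$
This is a vector form of the finite-dimensional condition that no directional derivative of the value function equals $-\infty$ [25, Sect. 29]. The classification identifies the tame constraint cones for which it is sufficient.

**Theorem 5.1** *Let $C$ be tame and exact, with a base $B$. Let $D$ be tame, with $\operatorname{vcl}(D)\ne Z$. The following are equivalent.*

(i) *$D$ is fully exact.*

(ii) *Every problem as above that satisfies* (7) *and has convex $\operatorname{vcl}(Q)$ admits a multiplier.*

*Proof* Fix $b_0\in B$.

Assume (i). Both cones are fully exact and adaptively σ-directed, by Theorem 3.1 and Proposition 3.3. By Lemma 3.1(iii) and Proposition 3.1(i), the cone $C\times D$ is fully exact. Thus (7) shows that the origin is outside the closure of the convex set $\operatorname{vcl}(Q)+B\times\{0\}$.

Choose a linear functional $(\varphi,\psi)$ that is at least $1$ on this set. Then $\varphi\ge1$ on $B$, $\psi\in D^+$, and $(\varphi,\psi)\ge0$ on $Q$. Put $\Lambda z:=\psi(z)b_0/\varphi(b_0)$. For $x\in A$, $y\in F(x)$ and $z\in G(x)$, we obtain
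$$\varphi(y+\Lambda z-\bar y+\epsilon)\ge0.$$
By (6), $\Lambda$ is a multiplier.

Suppose that (i) fails. By Theorem 3.1 and Proposition 3.1(ii), there is a convex upper set $S\subseteq D$ with $0\in\operatorname{cl}(S)\setminus\operatorname{vcl}(S)$. Take $A:=\operatorname{cone}(\{-b_0\}\times S)$, let $F$ and $G$ be the coordinate projections, and let $\bar x$, $\bar y$ and $\epsilon$ be zero. Then $Q$ is convex.

If (7) failed, there would be $(u,d)\in C\times D$ such that, for every $\delta>0$,
$$b-\lambda b_0\le\delta u,\qquad\lambda s\le\delta d$$
for some $b\in B$, $s\in S$ and $\lambda\ge0$. A functional in $B^{st}$ shows that $\lambda$ stays bounded away from $0$ as $\delta\to0$. This gives $0\in\operatorname{vcl}(S)$, which is false. So (7) holds.

For a multiplier $\Lambda$, the set $P+B$ in (6) would contain $(\Lambda s-b_0)+b_0=\Lambda s$ for every $s\in S$. But $0\in\operatorname{cl}(\Lambda(S))$. Hence no multiplier exists, and (ii) fails. □

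*Remark 5.1* Theorem 5.1 of [8] assumes that both cones are solid and that a constraint qualification holds. For tame exact cones as above, condition (7) is necessary and sufficient under the convexity assumption alone.

## 6 Conclusions

For a generating cone with a vectorial base, the question of [8] is equivalent to the validity of separation for the vector closure of every convex upper set. For webbed and Souslin cones, the answer is positive exactly when the order defines a locally convex topology that reproduces the vector closure of all upper sets. The only obstructions are failure of local convexity and failure of the σ-property. The same classification governs directional scalarization and multiplier rules.

Theorem 3.3 shows that the main theorem consistently fails without tameness. We have not determined whether an exact cone that is not fully exact can be constructed in ZFC alone.

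## References

1. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
2. Benson, H.P.: An improved definition of proper efficiency for vector maximization with respect to cones. J. Math. Anal. Appl. **71**, 232–241 (1979)
3. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**, 387–407 (1982)
4. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Am. Math. Soc. **338**, 105–122 (1993)
5. Adán, M., Novo, V.: Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness. Eur. J. Oper. Res. **149**, 641–653 (2003)
6. Adán, M., Novo, V.: Proper efficiency in vector optimization on real linear spaces. J. Optim. Theory Appl. **121**, 515–540 (2004)
7. Hernández, E., Jiménez, B., Novo, V.: Weak and proper efficiency in set-valued optimization on real linear spaces. J. Convex Anal. **14**, 275–296 (2007)
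8. Zhou, Z.A., Yang, X.M., Peng, J.W.: ϵ-Henig proper efficiency of set-valued optimization problems in real ordered linear spaces. Optim. Lett. **8**, 1813–1827 (2014)
9. Mohammadi, A., Soleimani-damaneh, M.: Reconstruction of the core convex topology and its applications in vector optimization and convex analysis. arXiv:1704.06932 (2017)
10. Novo, V., Zălinescu, C.: On relatively solid convex cones in real linear spaces. J. Optim. Theory Appl. **188**, 277–290 (2021)
11. Günther, C., Khazayel, B., Tammer, C.: Vector optimization w.r.t. relatively solid convex cones in real linear spaces. J. Optim. Theory Appl. **193**, 408–442 (2022)
12. Klee, V.L.: Iteration of the "lin" operation for convex sets. Math. Scand. **4**, 231–238 (1956)
13. Cimprič, J., Marshall, M., Netzer, T.: Closures of quadratic modules. Isr. J. Math. **183**, 445–474 (2011)
14. McCarthy, D., Mikkola, K., Thomas, T.: Expected utility theory on mixture spaces without the completeness axiom. arXiv:2102.06898 (2021)
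15. Luxemburg, W.A.J., Zaanen, A.C.: Riesz Spaces I. North-Holland, Amsterdam (1971)
16. Bilokopytov, E.: Extensions of operators between ordered vector spaces. arXiv:2611.08735 (2026)
17. De Wilde, M.: Closed Graph Theorems and Webbed Spaces. Pitman, London (1978)
18. Kalton, N.J.: Basic sequences in F-spaces and their applications. Proc. Edinb. Math. Soc. **19**, 151–167 (1974)
19. Solecki, S.: Analytic ideals and their applications. Ann. Pure Appl. Logic **99**, 51–72 (1999)
20. Gruenhage, G.: Infinite games and generalizations of first-countable spaces. Gen. Topol. Appl. **6**, 339–352 (1976)
21. Abraham, U., Shelah, S.: A $\Delta^2_2$ well-order of the reals and incompactness of $L(Q^{MM})$. Ann. Pure Appl. Logic **59**, 1–32 (1993)
22. Jech, T.: Set Theory, 3rd edn. Springer, Berlin (2003)
23. Zheng, X.Y.: Proper efficiency in locally convex topological vector spaces. J. Optim. Theory Appl. **94**, 469–486 (1997)
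24. Zhou, Z.A., Yang, X.M.: Scalarization of ϵ-super efficient solutions of set-valued optimization problems in real ordered linear spaces. J. Optim. Theory Appl. **162**, 680–693 (2014)
25. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
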